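# WHEN DO TWO NOISY MANIFOLDS FUSE? AN EXACT THRESHOLD FOR THE UNION-$k$NN GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearest-neighbor graph keeps two sampled manifolds apart when their offset is large compared with the fill distance, and joins them when it is small. Existing theorems leave a constant-factor gap between these regimes and treat noise through the radius of a tube containing the data. We determine the exact threshold for the union-$k$NN graph. A single criterion covers every shape of near-contact, every $k\to\infty$ with $k=o(n)$, and Gaussian noise in any ambient dimension $D$, including noise much longer than the reach. Without noise, it closes the gap. For concentric spheres with $k\asymp\log n$ and noise just strong enough to dominate sampling, the critical offset is $\sigma\sqrt{10\log n}$ if $D\ll\log n$ and $\sigma(12D\log n)^{1/4}$ if $D\gg\log n$. Under stronger low-dimensional noise, no graph without isolated vertices separates the components at a smaller offset, to first order.

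## 1 INTRODUCTION

Clustering by connected components is fragile: one edge between two groups merges them. Under the manifold hypothesis the groups are samples from disjoint submanifolds, so we ask: *at what offset does the first bridging edge appear?*

The paper *One Cluster or Two? A Manifold-Based Approach*, cited below as OCT, compares the offset $\Delta$ with the fill distance $h_{\max}$. For noiseless samples and $k\sim A\log n$, its Theorem 3.3 excludes bridges from the union-$k$NN graph when $\Delta/h_{\max}>\overline C$. It bounds their probability from below when $\Delta/h_{\max}<\underline C$. The two constants are far apart. For balanced samples on surfaces, with $A=12$ and slack parameter $1/2$, they are at best $0.87$ and $13.9$.

Noise causes a second loss. With variance $\sigma^2$ per coordinate, a tube containing all observations has radius of order $\sigma\sqrt{D+\log n}$. Most of this length is shared by all pairwise distances and does not affect their ranking.

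Both losses can be removed. A bridge is produced by three rare events acting together: a sparse neighborhood, unusual noise at either endpoint, and alignment of the two noise vectors. Each has an explicit logarithmic cost, and the geometry determines the available budget. This leads to the following contributions:

1. **Exact separation criterion.** We define a ratio $\rho_*$ whose critical value is exactly $1$, with no assumption on how the manifolds approach each other (Theorem 3.3).

2. **Explicit critical offsets.** We evaluate the criterion without noise (Corollary 3.5) and with noise in low and high ambient dimension (Corollary 3.6).

3. **Optimality among graphs.** We identify a noise regime in which the union-$k$NN threshold cannot be improved by any label-blind graph without isolated vertices (Corollary 3.7).

## 2 BACKGROUND

*Separation in neighborhood graphs.* Brito et al. (1997) and Maier et al. (2009) give sufficient conditions for $k$NN graphs to identify clusters. Arias-Castro (2011) studies the order of the separation needed for clusters near surfaces. The closest results are those of OCT and of Kinger et al. (2026), who prove a two-constant theorem for the mutual graph; its no-bridge half also covers the union graph. The formulation through offset and fill distance is taken from these two works. Neither locates the transition.

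*Extreme sampling gaps.* The asymptotics of the fill distance go back to Janson (1986). The Poisson rate function governs the largest $k$NN radius when $k\asymp\log n$ (Penrose, 2003), and our sampling cost is this classical function. Penrose & Yang (2025) obtain finer fluctuations for fixed $k$.

*Gaussian noise and ambient dimension.* High-dimensional noise adds a nearly constant term to squared distances (El Karoui, 2010). The scale $\sigma(D\log n)^{1/4}$ at which it disturbs neighbor rankings appears in Abdullah et al. (2014). Points of unusually small norm become hubs (Radovanović et al., 2010). We claim none of these phenomena as new. Our contribution is the exact bridging threshold that results from their interaction with sampling gaps and contact geometry. The label-permutation idea in Lemma A.5 is familiar from graph-based two-sample tests (Friedman & Rafsky, 1979).

## 3 AN EXACT CLUSTER-SEPARATION CRITERION

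Fix $d\ge1$ and $\tau,V,\kappa>0$. Everything else may depend on $n$, and "whp" means with probability tending to one.

Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^D$ be disjoint, compact, connected, $d$-dimensional $C^2$ submanifolds without boundary. Each has reach at least $\tau$ and volume at most $V$. Their offset is $\Delta=\operatorname{dist}(\mathcal M_1,\mathcal M_2)$. Independently draw $n_s\ge\kappa n$ uniform *latent points* $Y_i$ from $\mathcal M_s$, with $n_1+n_2=n$, and observe
$$X_i=Y_i+\sigma\xi_i,\qquad \xi_i\sim N(0,I_D)\text{ independent},\qquad \sigma\ge0 .$$
The union-$k$NN graph joins two observations if either is among the $k$ nearest to the other. A *bridge* is an edge between observations from different manifolds.

Let $\lambda=\min_s n_s/\operatorname{vol}(\mathcal M_s)$, with the minimum attained by $\mathcal M_1$, and let $\omega_d$ be the volume of the unit $d$-ball. Put
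$$L=\log n,\quad r_k=\Big(\frac{k}{\lambda\omega_d}\Big)^{1/d},\quad h=\Big(\frac{L}{\lambda\omega_d}\Big)^{1/d},\quad \sigma_*=\sigma\big(L(D+L)\big)^{1/4},\quad \ell_0=r_k+h+\sigma_* .$$
The larger of the two latent fill distances satisfies $h_{\max}/h\to1$ in probability (Appendix A.5).

**Definition 3.1** (Contact budget). For $t\in[\Delta,1]$ write $\bar t=\max\{t,r_k\}$. Let $N(t)$ be the largest size of a $\bar t$-separated subset of the *contact set* $\{o\in\mathcal M_2:\operatorname{dist}(o,\mathcal M_1)\le t\}$. Set
$$b=\log N(t),\qquad g=d\log(\bar t/r_k),\qquad m=g+\log k,\qquad B=b+2m .$$

At scale $t$ there are $e^b$ places where a bridge might form. Each holds about $e^m=ke^g$ points per manifold, giving about $e^B$ candidate pairs.

Write $p=D-1$ and $\phi(s)=s-1-\log s$, and introduce the costs
$$H(a)=k\phi(a),\qquad J(x)=\tfrac p2\phi(x^2/p),\qquad I(u,x)=\tfrac12u^2+J(x),\qquad K(\varrho)=-\tfrac{p-1}2\log(1-\varrho^2),$$
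with $K\equiv0$ if $p=1$. Also let
$$Q(R)=\min\{(R-z)^2+\chi^2:\ z\in\mathbb R,\ \chi>0,\ I(z,\chi)\le g\}.$$

**Definition 3.2** (Span). A *configuration* is a tuple $w=(a,u,x,v,y,\varrho)$ with $a\ge1$, $u,v\ge0$, $x,y>0$ and $\varrho\in[0,1]$. It is *admissible* at scale $t$ if
$$I(u,x)\le b+m,\qquad I(v,y)\le b+m,\qquad H(a)+I(u,x)+I(v,y)+K(\varrho)\le B. \tag{1}$$
With $r=r_ka^{1/d}$, put
$$\Gamma(w)=r^2+\sigma^2Q\big(\sqrt{u^2+x^2}\big)-\sigma^2(x^2+y^2-2\varrho xy),\qquad S(w)=\sigma(u+v)+\sqrt{\Gamma(w)_+}.$$
The *span* $\Phi(t)$ is the maximum of $S(w)$ over admissible $w$.

Here $a$ measures how sparse the neighborhood of one endpoint is. The variables $u,v$ are the noise components that move the endpoints toward each other. The remaining noise components have lengths $x,y$ and cosine $\varrho$. The first two terms of $\Gamma$ approximate the squared $k$NN radius of the first endpoint.

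### 3.1 THE SEPARATION THEOREM

**Theorem 3.3** (Exact threshold in the union-$k$NN graph). *Assume $k\to\infty$, $k/n\to0$ and $\sigma_*\to0$. Define*
$$\rho_*=\inf_{\Delta\le t\le1}\frac{t}{\Phi(t)},\qquad \inf\emptyset=\infty .$$

*(i) If $\liminf\rho_*>1$, then whp the graph has no bridge.*

*(ii) If $\limsup\rho_*<1$, then whp the graph has a bridge.*

*Remark 3.4* (Range of validity). The case $\sigma=0$ is included. The condition $\sigma_*\to0$ also permits $\sigma\sqrt D\to\infty$, so the observations may lie far outside the reach tube.

**Proof sketch.** The squared $k$NN radius at $X_i$ is at most $r_k^2a_i^{2/d}+\sigma^2Q(\|\xi_i\|)$, up to a small error, where $H(a_i)$ has an exponential tail. A union bound shows that every cross pair realizes an almost admissible configuration, which gives (i). For (ii), either the two noisy distributions overlap enough to force a bridge, or a second-moment argument produces many pairs realizing a near-optimal configuration. For most of these pairs, fewer than $k$ points of the first endpoint's own component are closer than its partner. Appendices A.1–A.4 contain the full proof.

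To evaluate the criterion, say that the manifolds have *contact exponent* $\theta\in[0,1]$ if
$$\log N(t)=\theta d\log(1/t)+o(L)$$
along every (sub)sequence of scales with $t\asymp\ell_0$ and $\liminf t/\Delta>1$. Three examples show the range:

- Concentric spheres of radii $1$ and $1+\Delta$ have $\theta=1$.
- Unit spheres in $\mathbb R^{d+1}$ with centers $2+\Delta$ apart have $\theta=1/2$, because the contact set is a cap of radius $\asymp\sqrt t$.
- The same two spheres, placed in $(d+1)$-planes that meet orthogonally along the line of centers, have $\theta=0$. The contact set then has diameter $O(t)$.

Call $\Delta_c$ the *critical offset* if, for each fixed $\epsilon>0$, whp there is no bridge when $\Delta\ge(1+\epsilon)\Delta_c$ and whp there is one when $\Delta\le(1-\epsilon)\Delta_c$. In the corollaries $k/L\to A\in(0,\infty)$, and $\psi(z)$ is the solution $\psi\ge A$ of
$$\psi-A-A\log(\psi/A)=z .$$

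**Corollary 3.5** (Noiseless samples). *If $\sigma=0$ and the contact exponent is $\theta$, then $\Delta_c=\psi(\theta)^{1/d}h$. For arbitrary pairs of manifolds, whp there is no bridge if $\liminf\Delta/h>\psi(1)^{1/d}$, and whp there is one if $\limsup\Delta/h<A^{1/d}$. Both constants are optimal.*

For $d=2$ and $A=12$, the interval $[0.87,13.9]$ is replaced by a single critical ratio. It is approximately $3.46$, $3.98$ or $4.19$ for $\theta=0$, $1/2$ or $1$.

### 3.2 CRITICAL OFFSETS IN NOISY REGIMES

Suppose $n\ell_0^d=n^{\gamma+o(1)}$ with $\gamma\in[0,1]$, so that $\gamma$ measures how far the noise scale exceeds the sampling scale. Suppose the contact exponent is $\theta>0$, and write $\beta=\theta(1-\gamma)$.

**Corollary 3.6** (Gaussian noise). *Under the assumptions of Theorem 3.3, the following hold.*

*(a) If $\gamma=0$, then*
$$\Delta_c=\max_{\substack{z,u,v\ge0\\ z+(u^2+v^2)/2\le\theta}}\Big\{\sigma\sqrt L\,(u+v)+\sqrt{h^2\psi(z)^{2/d}+\sigma^2Lu^2}\Big\}\qquad(D\ll L),$$
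$$\Delta_c^2=\max_{0\le z\le\theta}\Big\{h^2\psi(z)^{2/d}+\sigma^2\sqrt{12(\theta-z)DL}\Big\}\qquad(D\gg L).$$

*(b) If $\sigma_*\gg h$, then*
$$\Delta_c=\begin{cases}\sigma\sqrt L\,\big(\sqrt{10(\beta+2\gamma)}-\sqrt{2\gamma}\big), & D\ll L,\ \beta\ge3\gamma,\\[2pt] \sigma\sqrt{8(\beta+\gamma)L}, & D\ll L,\ \beta\le3\gamma,\\[2pt] \sigma(12DL)^{1/4}\big(\sqrt{\beta+2\gamma}-\sqrt\gamma\big)^{1/2}, & D\gg L.\end{cases}$$

*With $\theta=1$, the no-bridge conclusions hold for every pair of manifolds.*

The noisy analysis of OCT (its Theorem 4.2) adds a multiple of the noise size to the clean threshold. For the union graph under Gaussian noise, part (b) shows that adding a constant multiple of $\sigma$ is insufficient. Adding the tube radius $\sigma\sqrt{D+L}$ overestimates the required correction by a factor of order $(1+D/L)^{1/4}$.

Call a graph *label-blind* if it is a function of the unordered set of observations.

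**Corollary 3.7** (Optimality among graphs). *Let $D\ll L$ and $\sigma_*\gg h$. If $\Delta\le(1-\epsilon)\sigma\sqrt{8(\beta+\gamma)L}$, then any label-blind graph without isolated vertices has a bridge whp. Hence the union-$k$NN graph has the smallest possible critical offset in this class when $\beta\le3\gamma$.*

## 4 DISCUSSION

The noiseless threshold is not a function of $\Delta/h_{\max}$ alone. A larger contact region offers more chances for a sparse neighborhood, and $N(t)$ records this effect. With noise, the optimal configuration depends on the ambient dimension. In low dimension, an outlier moves toward the other manifold and away from its own neighbors. In high dimension, a point with short noise becomes a neighbor of a point whose noise is aligned with its own.

**Limitations.** The results are asymptotic and do not describe the window $\rho_*\to1$. They assume comparable sample sizes, whereas OCT allows arbitrary $n_1,n_2$. The noise is isotropic Gaussian. Part (i) passes to subgraphs such as the mutual graph, but part (ii) need not. As in OCT, the theorem concerns edges between components and not connectivity within them.

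## 5 CONCLUSION

Bridging in the union-$k$NN graph has an exact first-order threshold. It is determined by a packing count of the near-contact region and a six-variable optimization, and the same formula applies to clean data and to Gaussian noise in every ambient dimension.

## REFERENCES

- [OCT] *One Cluster or Two? A Manifold-Based Approach.* Manuscript.
- A. Abdullah, A. Andoni, R. Kannan, R. Krauthgamer. Spectral approaches to nearest neighbor search. *FOCS*, 2014.
- E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inf. Theory*, 2011.
- S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh, L. Wasserman. Cluster trees on manifolds. *NeurIPS*, 2013.
- M. Brito, E. Chávez, A. Quiroz, J. Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. *Statist. Probab. Lett.*, 1997.
- N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.*, 2010.
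- H. Federer. Curvature measures. *Trans. AMS*, 1959.
- J. Friedman, L. Rafsky. Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.*, 1979.
- S. Janson. Random coverings in several dimensions. *Acta Math.*, 1986.
- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- S. Kinger, L. Dyballa, S. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- M. Maier, M. Hein, U. von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.*, 2009.
- P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.
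- M. Penrose. *Random Geometric Graphs.* Oxford, 2003.
- M. Penrose, X. Yang. Fluctuations of the connectivity threshold and largest nearest-neighbour link. *Ann. Appl. Probab.*, 2025.
- M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

# A APPENDIX

Constants $c,C$ depend only on $d,\tau,V,\kappa$ and a fixed margin $\epsilon$. The parameter $\delta>0$ is small and is fixed before $n\to\infty$. Constants depending on it carry a subscript. Since $B\ge2\log k\to\infty$, the estimates are uniform in $t$. We pass to subsequences freely.

## A.1 GEOMETRIC AND PROBABILISTIC PRELIMINARIES

**Positive reach.** Let $\mathcal M$ be either manifold, let $o\in\mathcal M$, and let $\Pi$ be the projection onto $T_o\mathcal M$, with $\Pi^\perp=\mathrm{Id}-\Pi$. Write $\mathbb B$ for Euclidean balls. We use three standard facts, none of which depends on $D$.

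- **(G1)** $\|\Pi^\perp(o'-o)\|\le\|o'-o\|^2/(2\tau)$ for $o'\in\mathcal M$ (Federer, 1959, Theorem 4.18).
- **(G2)** For $f\in T_o\mathcal M$, some point of $\mathcal M$ lies within $\|f\|^2/(2\tau)$ of $o+f$. Indeed, geodesics have curvature at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1).
- **(G3)** $\operatorname{vol}(\mathcal M\cap\mathbb B(o,s))=(1+O(s))\omega_ds^d$ uniformly as $s\to0$ (Niyogi et al., 2008, Lemma 5.3; Balakrishnan et al., 2013).

It follows that $\lambda\asymp n$, $N(t)\le C\bar t^{-d}$ and $B\le2L+C$. In particular $\sigma^2B\to0$. For fixed $C'$ and small $s$, every $s$-separated subset of $\mathcal M$ contains a $C's$-separated subset of proportional size. Hence $N(2t)\ge cN(t)$ for small $t$.

**Counts and distances.** Decreasing functions of distinct cells of a multinomial vector are nonpositively correlated (Joag-Dev & Proschan, 1983). We also use $\Pr(|\chi_D^2-D|>2\sqrt{Dz}+2z)\le2e^{-z}$ (Laurent & Massart, 2000). Combined with a Gaussian tail bound, it shows that for fixed $f$, independent standard Gaussian vectors $\xi,\zeta$, and $z\ge1$,
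$$\Big|\|f+\sigma(\zeta-\xi)\|^2-\|f\|^2-2\sigma^2D\Big|\le\tfrac12\|f\|^2+C\sigma^2\sqrt{z(D+z)} \tag{2}$$
with probability at least $1-4e^{-z}$.

**Lemma A.1** (Costs and probabilities). *Let $Z$ be standard normal, $\chi$ the length of a standard Gaussian vector in $\mathbb R^p$, and $\Theta$ the cosine between two independent uniform directions in $\mathbb R^p$.*

*(a) Each of $Z^2/2$, $J(\chi)$ and $K(\Theta_+)$ exceeds $z$ with probability at most $2e^{-z}$. If at most six nonnegative variables each obey this bound conditionally on their predecessors, their sum exceeds $z\ge1$ with probability at most $Cz^6e^{-z}$.*

*(b) If the cost in question is at most $B$, then*
$$\Pr(|Z-u|\le1)\ge\frac{c\,e^{-u^2/2}}{\sqrt B},\qquad \Pr(|\chi-x|\le1)\ge\frac{c\,e^{-J(x)}}{\sqrt B},\qquad \Pr(\Theta\ge\varrho)\ge\frac{c\,e^{-K(\varrho)}}{\sqrt B}.$$

*Proof.* The upper bounds for $Z$ and $\chi$ are Chernoff bounds. The lower bound for $Z$ follows by integrating its density.

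By Stirling's formula, the density of $\chi$ is at least $c(\sqrt p/x)e^{-J(x)}$. Since $J''\ge1$, we have $J(x)\ge(x-\sqrt p)^2/2$, so $\sqrt p/x\ge c/\sqrt B$ whenever $J(x)\le B$. Integrate over the interval of length $1/2$ running from $x$ toward $\sqrt p$. If $|x-\sqrt p|<1/2$, use $[\sqrt p,\sqrt p+1/2]$ instead, where $J\le1/4$.

The claims about $\Theta$ are immediate for $p=1$. For $p\ge2$, its density is proportional to $(1-s^2)^{(p-3)/2}$. Substituting $1-s^2=(1-\varrho^2)(1-s'^2)$ gives
$$\Pr(\Theta\ge\varrho)=e^{-K(\varrho)}\,\mathbb E\frac{\Theta_+}{\sqrt{\varrho^2+\Theta^2-\varrho^2\Theta^2}} .$$
The expectation is at most $1$. It is at least $c/(1+\varrho\sqrt p)$, because $\Pr(\Theta\ge1/(2\sqrt p))\ge c$ by the Paley–Zygmund inequality. Finally $p\varrho^2\le4K(\varrho)$.

For sums, each term $W$ has conditional moment $\mathbb Ee^{(1-1/z)W}\le2z$. Apply Markov's inequality to the product. $\square$

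## A.2 PROPERTIES OF THE SPAN

Put
$$\Lambda=\sqrt{B(D+B)},\qquad \ell^2=\ell(t)^2=r_k^2(1+B/k)^{2/d}+\sigma^2\Lambda,$$
so that $\ell\le C\ell_0$. All costs are convex and vanish at $w_0=(1,0,\sqrt p,0,\sqrt p,0)$. Write $w_\delta=(1-\delta)w+\delta w_0$ for the *contraction* of $w$. Call $w$ *axial* if $x=y=\sqrt p$ and $\varrho=0$. The next lemma holds for any value $b\ge0$ in (1).

**Lemma A.2** (Stability and limiting forms).

*(a) If $w$ has total cost at most $2B$, contraction multiplies each cost by at most $1-\delta$. It changes $\sigma(u+v)$ by at most $C\delta\ell$ and $\Gamma$ by at most $C\delta\ell^2$.*

*(b) If $D=o(B)$, axial configurations attain $\Phi$ up to $o(\ell)$, and*
$$\Phi=\max\Big\{\sigma(u+v)+\sqrt{r_k^2a^{2/d}+\sigma^2(u-\sqrt{2g})_+^2}\Big\}+o(\ell),$$
*where the maximum is over $u^2,v^2\le2(b+m)$ and $H(a)+(u^2+v^2)/2\le B$.*

*(c) If $B=o(D)$, then*
$$\Phi^2=\max_{a\ge1:\,H(a)\le B}\Big\{r_k^2a^{2/d}+\sigma^2\sqrt{12D}\,\big(\sqrt{B-H(a)}-\sqrt g\big)\Big\}+o(\ell^2).$$

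*(d) For large $n$, $c\ell\le\Phi\le C\ell$.*

*Proof.* Total cost at most $2B$ implies
$$a\le C(1+B/k),\qquad u,\ v,\ |x-\sqrt p|,\ |y-\sqrt p|\le2\sqrt B,\qquad \varrho\le C\sqrt{B/(D+B)}. \tag{3}$$
In the definition of $Q$ we similarly have $|z|,|\chi-\sqrt p|\le\sqrt{2g}$. Hence $Q$ has Lipschitz constant $O(\sqrt{D+B})$ on $R=O(\sqrt{D+B})$. These bounds and convexity give (a). They also show that $Q(\sqrt{u^2+x^2})$ and $x^2+y^2-2\varrho xy$ both equal $2p+O(\Lambda)$, so $\Phi\le C\ell$.

For (b), note that $Q(R)=(R-\sqrt{2g})_+^2+o(B)$ when $R=O(\sqrt B)$. This gives the formula for axial configurations. Given any admissible $w$, put $u'=\sqrt{u^2+(x-\sqrt p)^2}$. The axial configuration with parameters $(a,u',v)$ is admissible. Moreover $u'\ge u$, $u'\ge\sqrt{u^2+x^2}-\sqrt p$, and $x^2+y^2-2\varrho xy\ge0$. Its value is therefore at least $S(w)-o(\ell)$.

For (c), we have $\sigma(u+v)=o(\ell)$. Uniformly for $\alpha,z=O(\sqrt B)$,
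$$J(\sqrt p-\alpha)=(1+o(1))\alpha^2,\qquad K(z/\sqrt p)=(1+o(1))z^2/2 .$$
The maximum of $\alpha+z$ subject to $\alpha^2+z^2/2\le s$ is $\sqrt{3s}$, attained at $\alpha^2=s/3$. Thus
$$Q\big(\sqrt{u^2+x^2}\big)=x^2+p-\sqrt{12pg}+o(\Lambda).$$
For given $a$, the largest admissible value of $2\varrho xy-y^2$ is likewise $-p+\sqrt{12p(B-H(a))}+o(\Lambda)$. The individual constraint on $y$ is inactive because $B/3<B/2\le b+m$. Substitution in $\Gamma$ proves (c).

For the lower bound in (d), argue along subsequences. If $\sigma^2\Lambda=o(\ell^2)$, take $H(a)=B$, which gives $a\ge1+B/k$. Otherwise we may assume $\sigma^2\Lambda\asymp\ell^2$. If $D=O(B)$, take $u=\sqrt B$. If $B=o(D)$, apply (c) with $a=1$ and $g\le B/2$. In no case can $\Phi/\ell$ tend to zero. $\square$

Call a scale $t$ *regular* if $\ell(t)\le Ct$ and $t\le C\ell_0$. At regular scales,
$$t\to0,\qquad \bar t\asymp t,\qquad nt^d\asymp e^m,\qquad \sigma^2B\le\sigma^2\Lambda\le Ct^2 .$$

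**Cross distances.** Fix latent points with $Y_j-Y_i=se+f_0$, where $\|e\|=1$, $0\le s\le2t$, $\|f_0\|\le2\delta t$, and $t$ is regular. Put $\hat u=\langle\xi_i,e\rangle$ and $\hat v=-\langle\xi_j,e\rangle$. Let $\hat x,\hat y$ be the lengths of the components of $\xi_i,\xi_j$ orthogonal to $e$, and let $\Theta$ be their cosine. These five variables are independent, with the laws in Lemma A.1.

Except with probability $e^{-2B}$, we have $\sigma|\langle f_0,\xi_j-\xi_i\rangle|\le C\delta t^2$. In that case
$$\|X_j-X_i\|^2=(s-\sigma\hat u-\sigma\hat v)^2+\sigma^2(\hat x^2+\hat y^2-2\Theta\hat x\hat y)+O(\delta t^2). \tag{4}$$

## A.3 THE NO-BRIDGE REGIME

Let $X_i$ come from $\mathcal M_s$, and let $R_i$ be its distance to the $k$th nearest other observation from $\mathcal M_s$. For a fresh observation $X'=Y'+\sigma\zeta$ from $\mathcal M_s$, define
$$\nu_i(q)=(n_s-1)\Pr(\|X'-X_i\|<q\mid Y_i,\xi_i),\qquad a_i=\max\{1,\nu_i(R_i)/k\}.$$
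By the quantile transform, $\nu_i(R_i)/(n_s-1)$ is stochastically dominated by the $k$th smallest of $n_s-1$ uniform variables. The binomial Chernoff bound gives
$$\Pr\big(H(a_i)>z\mid Y_i,\xi_i\big)\le e^{-z}. \tag{5}$$
Further conditioning on data from the other manifold does not change this bound.

**Lemma A.3** (Noisy $k$NN radius). *Let $t$ be regular. Given $Y_i$, except with probability $Ce^{-2B}$, the inequality $H(a_i)\le2B$ implies*
$$R_i^2\le r_k^2a_i^{2/d}+\sigma^2Q(\|\xi_i\|)+C\delta t^2 .$$

*Proof.* Write $\xi=\xi_i$ and $f=Y'-Y_i$, and let $\Pi$ be the tangent projection at $Y_i$. Outside the allowed probability, $\|\Pi\xi\|\le C\sqrt B$ and $\|\xi\|\le C\sqrt{D+B}$.

For fixed $Y'$ with $\|f\|\le Ct$, (G1) and $\sigma^2B\to0$ give
$$\Pr\big(\sigma|\langle\Pi^\perp f,\xi\rangle|>\delta t^2\big)\le2e^{-c\delta^2/\sigma^2}\le e^{-3B}.$$
By Fubini and Markov, the set of such exceptional $Y'$ has volume at most $e^{-B}t^d$, except with probability $Ce^{-2B}$. Fix $\xi$ with all these properties. For nonexceptional $Y'$,
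$$\|X'-X_i\|^2\le\|f\|^2-2\sigma\langle f,\Pi\xi\rangle+2\sigma\langle f,\zeta\rangle+\sigma^2\|\zeta-\xi\|^2+2\delta t^2. \tag{6}$$

Take any $a\ge1$ with $H(a)\le2B$. Put $r=r_ka^{1/d}\le Ct$ and $q^2=r^2+\sigma^2Q(\|\xi\|)+C\delta t^2$. Since $\nu_i(R_i)\le ka_i$ and $\nu_i$ is nondecreasing, it suffices to prove $\nu_i(q)>ka$.

*Case $g\le\delta^2B$.* Here $Q(\|\xi\|)\ge\|\xi\|^2+p-C\delta\Lambda$. The variable $\|\zeta-\xi\|^2$ has mean $\|\xi\|^2+D$ and variance $O(D+B)=o(\Lambda^2)$. Thus, with probability $1-o(1)$ over $\zeta$,
$$\|\zeta-\xi\|^2\le Q(\|\xi\|)+C\delta\Lambda,\qquad \sigma\langle f,\zeta\rangle\le C\delta t^2. \tag{7}$$
By (G2), choose $o\in\mathcal M_s$ within $Ct^2$ of $Y_i+\sigma\Pi\xi$. For $Y'\in\mathbb B(o,\sqrt{r^2+\delta t^2})$, the first two terms in (6) sum to at most $\|f-\sigma\Pi\xi\|^2\le r^2+2\delta t^2$. By (G3),
$$\nu_i(q)\ge(1-o(1))\lambda\omega_d(r^2+\delta t^2)^{d/2}>\lambda\omega_dr^d=ka .$$

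*Case $g>\delta^2B$.* Restrict to $\|f\|\le\delta t$, so the first two terms in (6) are $O(\delta t^2)$. Contract the minimizer defining $Q(\|\xi\|)$ toward $(0,\sqrt p)$ by the factor $1-\delta$. Its cost becomes at most $(1-\delta)g$, and its value rises by at most $C\delta\Lambda$.

Apply Lemma A.1(b) to the coordinate of $\zeta$ along $\xi$ and the length of the remaining component. The first inequality in (7) then has probability at least $cB^{-1}e^{-(1-\delta)g}$. The second fails with probability at most $e^{-B}$, which is negligible because $g\le B/2$. Therefore
$$\nu_i(q)\ge c_\delta B^{-1}e^{m-(1-\delta)g}\ge c_\delta B^{-1}ke^{\delta^3B}>ka,$$
using $a\le CB$. $\square$

**Proposition A.4** (No bridge). *If $\rho_*\ge1+\epsilon$ for a fixed $\epsilon\in(0,1)$, then whp there is no bridge.*

*Proof.* By Chernoff and a union bound, whp every latent point has $k$ others within distance $C(r_k+h)$. Apply (2) with $z=3L$ to all pairs. It follows that whp every edge satisfies $\|Y_i-Y_j\|\le C\ell_0$.

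It remains to consider the scales $t=\Delta(1+\epsilon/4)^l\le C\ell_0$, $l\ge1$. They are regular by Lemma A.2(d). Call an ordered cross pair $(i,j)$ a *candidate* at scale $t$ if
$$t/(1+\epsilon/4)\le\|Y_i-Y_j\|\le t.$$
The points of either manifold within $t$ of the other are covered by $N(t)$ balls of radius $2\bar t$. So the expected number of latent points in this region is at most $Ce^{b+m}$, and the expected number of candidates is at most $Ce^B$.

Round each latent point to a fixed minimal $\delta t$-net of its manifold. For a candidate, let $se$ be the difference of the rounded points. A given latent point has at most $C_\delta$ possible directions $e$. Associate with the candidate the configuration
$$w=(a_i,|\hat u|,\hat x,|\hat v|,\hat y,\Theta_+).$$

We discard three exceptional events.

- Some candidate violates one of the first two constraints in (1) by more than a factor $1+\delta$. By Lemma A.1(a) and a union bound over points and directions, this has probability at most $C_\delta B^6e^{-\delta(b+m)}$.
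- Some candidate violates the third constraint by more than that factor. By Lemma A.1(a), (5), and a union bound over pairs, this has probability at most $CB^6e^{-\delta B}$.
- Equation (4) or Lemma A.3 fails for some candidate. This has probability at most $Ce^{-B}$.

The total is at most $e^{-\delta B/3}$ for large $n$. The scales grow geometrically from $t\ge cr_k$, and $e^B\ge k^2(\bar t/r_k)^{2d}$. Summing over scales gives $C_\delta k^{-2\delta/3}\to0$.

Outside these events, $w_\delta$ is admissible for every candidate. Suppose $X_j$ is among the $k$ nearest neighbors of $X_i$. Then $\|X_j-X_i\|\le R_i$, so (4) and Lemma A.3 give
$$(s-\sigma\hat u-\sigma\hat v)^2\le\Gamma(w)+C\delta t^2 .$$
By Lemma A.2(a),
$$\frac{t}{1+\epsilon/4}-2\delta t\le s\le S(w_\delta)+C\sqrt\delta\,t\le\frac{t}{1+\epsilon}+C\sqrt\delta\,t .$$
This is impossible for sufficiently small $\delta$. $\square$

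## A.4 THE BRIDGED REGIME

At a regular scale $t$, choose between $cN(t)$ and $N(t)$ points $o'_l$ of the contact set, mutually $C_1t$ apart, where $C_1$ is a large constant. Let $o_l$ be a nearest point of $\mathcal M_1$ to $o'_l$. Then
$$o'_l-o_l=s_le_l,\qquad s_l\le t,\qquad \|e_l\|=1,\qquad e_l\perp T_{o_l}\mathcal M_1 .$$
We call these pairs *sites*.

**Lemma A.5** (Overlap forces a bridge). *Fix $\eta\in(0,1)$. Suppose at least half the sites satisfy $s_l\le\sigma\sqrt{8(b+m)}-\eta t$. Then any label-blind graph without isolated vertices has a bridge whp.*

*Proof.* The hypothesis forces $\sigma>0$. Let $P_1,P_2$ be the two observation laws, and let $\mu$ be the total mass of $P_1\wedge P_2$.

At each such site, couple latent mass $c_\eta t^d$ in $\mathbb B(o_l,\eta t/4)$ with equal mass in $\mathbb B(o'_l,\eta t/4)$. Coupled points are within distance $(1-c\eta)\sigma\sqrt{8(b+m)}$. Two Gaussians of covariance $\sigma^2I_D$ with centers $s$ apart have common mass $2\Pr(Z>s/2\sigma)$. Hence
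$$n\mu\ge c_\eta B^{-1/2}\,e^{b+m}\,e^{-(1-c\eta)^2(b+m)}\to\infty .$$

Generate each observation by declaring it *common* with probability $\mu$. Draw common observations from $(P_1\wedge P_2)/\mu$, and the others from the appropriate residual law. Whp the two manifolds contribute comparable and diverging numbers of common observations. Condition on these numbers, on the other observations, and on the unordered set of common observations. The graph is now fixed, while the labels of the common observations are uniformly permuted.

For any fixed $j$, choose common vertices $z_1,\dots,z_j$ with neighbors $z'_1,\dots,z'_j$, so that $z_i$ differs from all vertices in earlier pairs. Reveal labels in the order $z'_1,z_1,z'_2,z_2,\dots$. Each $z_i$ disagrees with $z'_i$ with conditional probability at least $c$. The probability of no bridge is therefore at most $(1-c)^j+o(1)$. Let $j\to\infty$. $\square$

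**Proposition A.6** (Bridge existence). *If $\rho_*<1-2\epsilon$ for a fixed $\epsilon\in(0,1/4)$, then whp there is a bridge.*

*Proof.* Along a subsequence, each of $D$ and $b$ (at the scale chosen below) is bounded or tends to infinity.

*Step 1: choose a scale and a configuration.* The set of scales with $t\le(1-2\epsilon)\Phi(t)$ is nonempty and bounded above by $C\ell_0$. Choose $t$ in this set with $2t$ outside it, so that $\Phi(2t)\le4t$. Since $N(2t)\ge cN(t)$, Lemma A.2(d) gives $\ell(t)\le C\ell(2t)\le Ct$. Thus $t$ is regular.

Choose an admissible $w$ with $T=S(w)\ge(1+\epsilon)t$. If $D$ is bounded, choose it axial, using Lemma A.2(b).

We have $u+v\le\sqrt{8(b+m)}$. If at least half the sites satisfy $s_l\le\sigma(u+v)-\epsilon t/4$, Lemma A.5 completes the proof. Otherwise retain only the other sites. At these, $T-s_l\ge\epsilon t$, so $\sqrt{\Gamma(w)_+}=T-\sigma(u+v)>0$, and
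$$\Gamma(w)-(s_l-\sigma u-\sigma v)^2=(T-s_l)\big(T-s_l+2(s_l-\sigma u-\sigma v)\big)\ge\epsilon^2t^2/2 .$$

Next decrease $a$ to the value $a'\ge1$ with $H(a')=(H(a)-2m)_+$. Convexity gives $H(1+a-a')\le2m$, so
$$a-a'\le C\big(\sqrt{m/k}+m/k\big)=o(e^g).$$
Thus $r^d$ changes by $o(t^d)$ and $\Gamma$ changes by $o(t^2)$. After this change, either $H=0$ or the total cost is at most $b$.

Finally contract by $\delta$, and call the result $w$ again. Writing $H=H(a)$, we have
$$H\le(1-\delta)b,\qquad H+\max\{I(u,x),I(v,y)\}\le(1-\delta)(b+m),\qquad \text{total cost}\le(1-\delta)B. \tag{8}$$
With $U=r^2+\sigma^2Q(\sqrt{u^2+x^2})$ and $\delta$ small, every retained site satisfies
$$(s_l-\sigma u-\sigma v)^2+\sigma^2(x^2+y^2-2\varrho xy)\le U-\epsilon^2t^2/3. \tag{9}$$

*Step 2: find sparse latent neighborhoods.* Call $\mathbb B(o_l,(1-4\delta)r)$ the *hole* at site $l$. Since $r\le Ct$, the holes are disjoint if $C_1$ is large. Put $n_0=\lceil e^m/B^2\rceil$. A site is *good* if:

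- its hole contains at most $(1-\delta)k$ latent points of $\mathcal M_1$;
- $\mathbb B(o_l,\delta t)$ contains at least $n_0$ latent points of $\mathcal M_1$;
- $\mathbb B(o'_l,\delta t)$ contains at least $n_0$ latent points of $\mathcal M_2$.

We claim that whp there are $N_0\ge ce^{b-H}$ good sites.

Set aside a reserve of $\lfloor\delta n_1/(2a)\rfloor$ points from $\mathcal M_1$. The number of unreserved points in a hole is dominated by a Poisson variable of mean $k'a$, where $k'=(1-3\delta)k$. For $j\ge k'$,
$$\frac{\Pr(\mathrm{Poi}(k'a)=j)}{\Pr(\mathrm{Poi}(k')=j)}=a^je^{-k'(a-1)}\ge e^{-H}.$$
Sum over $k'\le j\le(1-2\delta)k$. A hole then has at most $(1-2\delta)k$ unreserved points with probability at least $e^{-H}/3$.

If $b\to\infty$, then $e^{b-H}\to\infty$ by (8). Nonpositive correlation and Chebyshev's inequality give at least $ce^{b-H}$ such holes whp. If $b$ is bounded, then $a\to1$, and all holes have this property whp by the law of large numbers.

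The remaining requirements are independent of the unreserved points. The reserve count in a hole has mean at most $\delta k/2$, so it is at most $\delta k$ with probability $1-o(1)$. The reserve count in $\mathbb B(o_l,\delta t)$ has mean at least $c_\delta e^m/a$. Since $a\le C\min\{e^g,B\}$, this mean is much larger than $n_0$. The same is true of the count in $\mathbb B(o'_l,\delta t)$. Each site therefore meets the remaining requirements with probability $1-o(1)$, and Markov's inequality proves the claim.

Chernoff and a union bound also show that whp, for every site and every integer $j\ge0$,
$$\#\{i:Y_i\in\mathbb B(o_l,2^jt)\}\le CBe^m2^{jd}. \tag{10}$$
From now on, condition on latent points with these properties.

*Step 3: realize the noise configuration.* At each good site, select $n_0$ points $i$ of $\mathcal M_1$ and $n_0$ points $j$ of $\mathcal M_2$ from the two small balls. Use the notation of (4) with $e=e_l$ and $s=s_l$. Let $E_{ij}$ be the event
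$$|\hat u-u|,\ |\hat x-x|,\ |\hat v-v|,\ |\hat y-y|\le1,\qquad\Theta\ge\varrho .$$
Its probability is $\pi=\pi_1\pi_2\pi_3$, where the factors correspond to $(\hat u,\hat x)$, $(\hat v,\hat y)$ and $\Theta$. By Lemma A.1(b),
$$\pi_1\ge cB^{-1}e^{-I(u,x)},\qquad\pi_2\ge cB^{-1}e^{-I(v,y)},\qquad\pi_3\ge cB^{-1}e^{-K(\varrho)} .$$

Let $W$ count the events $E_{ij}$ that occur. Events with disjoint indices are independent. By rotational invariance, two events sharing $i$ have joint probability $\pi^2/\pi_1$, and two sharing $j$ have joint probability $\pi^2/\pi_2$. By (8),
$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le\frac1{N_0n_0^2\pi}+\frac1{N_0n_0\pi_1}+\frac1{N_0n_0\pi_2}\le CB^7e^{-\delta B/2}\to0 .$$
Thus $W\ge\mathbb EW/2$ whp.

Also $\pi\ge e^{-B}$, so events of probability $O(e^{-2B})$ remain negligible after conditioning on $E_{ij}$. By (4) and (9), with conditional probability $1-o(1)$,
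$$\|X_j-X_i\|^2\le U-\epsilon^2t^2/3+C\delta t^2. \tag{11}$$

*Step 4: exclude competitors.* We show that, given $E_{ij}$, with probability $1-o(1)$ uniformly in the pair,
$$R_i^2\ge U-C\delta t^2. \tag{12}$$

Write $\xi=\xi_i$, and let $\Pi$ be the tangent projection at $o_l$. Given $E_{ij}$, the component of $\xi$ in $e_l^\perp$ still has a uniform direction. Since $\Pi e_l=0$,
$$\mathbb E\big[\|\Pi\xi\|^2\mid E_{ij}\big]\le d(x+1)^2/p=o(B).$$
The last estimate uses (3) when $D\to\infty$, and $x=\sqrt p$ when $D$ is bounded. We may therefore assume $\|\Pi\xi\|\le\delta\sqrt B$. On $E_{ij}$ we also have $Q(\|\xi\|)=Q(\sqrt{u^2+x^2})+o(\Lambda)$.

A *competitor* is another observation $X'=Y'+\sigma\zeta$ from $\mathcal M_1$. Its noise $\zeta$ is independent of $(\xi_i,\xi_j)$. Write $f=Y'-Y_i$.

First consider competitors with $\|f\|>C_2t$. Apply (2) with $z=c_1B\|f\|^2/t^2$, choosing $c_1$ small and then $C_2$ large. Since $\sqrt{z(D+z)}\le(z/B)\Lambda$ for $z\ge B$, we obtain
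$$\|X'-X_i\|^2\ge2\sigma^2D+\|f\|^2/4>U .$$
Here we used $U\le2\sigma^2D+Ct^2$. Summing over dyadic shells with (10), the probability of any failure is at most $e^{-2B}$.

There are at most $CBe^m$ remaining competitors, and (G1) gives $\|\Pi^\perp f\|\le Ct^2$ for each. Because $\sigma^2B\to0$, all of them satisfy $\sigma|\langle\Pi^\perp f,\zeta-\xi\rangle|\le\delta t^2$, except with probability $e^{-2B}$. Hence
$$\|X'-X_i\|^2\ge\|\Pi f+\sigma\Pi(\zeta-\xi)\|^2+\sigma^2\|\Pi^\perp(\zeta-\xi)\|^2-2\delta t^2. \tag{13}$$

Call such a competitor *atypical* if $\|\Pi^\perp(\zeta-\xi)\|^2\le Q(\|\xi\|)-C_3\delta\Lambda$. To bound this probability, let $z$ be the coordinate of $\zeta$ along $\xi$, and let $\chi$ be the length of the remaining component. If $I(z,\chi)\le g+\delta^2B$, contract $(z,\chi)$ toward $(0,\sqrt p)$ by the factor $g/(g+\delta^2B)$. This moves it by at most $\delta\sqrt{2B}$ and makes its cost at most $g$. Consequently
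$$\|\zeta-\xi\|^2=(\|\xi\|-z)^2+\chi^2\ge Q(\|\xi\|)-C\delta\Lambda .$$

For large $C_3$, an atypical competitor with $\|\Pi\zeta\|\le1$ must therefore have $I(z,\chi)>g+\delta^2B$. Given $\xi$, the event $\|\Pi\zeta\|\le1$ is independent of atypicality and has probability at least $c$. By Lemma A.1(a), the expected number of atypical competitors is at most
$$CB^7e^{m-g-\delta^2B}=o(k).$$

If $r\le\delta t$, (13) shows that every other competitor has squared distance at least $U-C\delta t^2$. Markov's inequality gives (12).

If $r>\delta t$, then $e^g\le C_\delta a\le C_\delta B$. The expected number of remaining competitors with $\|\Pi\zeta\|>\delta\sqrt B$ is then at most $C_\delta kB^2e^{-c\delta^2B}=o(k)$. Discard these, the atypical competitors, and the at most $(1-\delta)k$ points in the hole. With probability $1-o(1)$, fewer than $k$ points have been discarded. All others satisfy $\|\Pi f+\sigma\Pi(\zeta-\xi)\|\ge r-C\delta t$, so (13) again gives (12).

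*Step 5: conclude.* For small $\delta$, (11) and (12) imply $\|X_j-X_i\|<R_i$. The expected number of realized events $E_{ij}$ for which this inequality fails is $o(\mathbb EW)$. Markov's inequality and Step 3 show that whp it holds for some pair. The $k$ nearest neighbors of that $X_i$ cannot all come from $\mathcal M_1$. $\square$

Propositions A.4 and A.6 prove Theorem 3.3.

## A.5 FILL DISTANCE AND PROOFS OF THE COROLLARIES

**Fill distance.** Fix $\eta\in(0,1)$. Each manifold has an $\eta h$-net of size at most $C_\eta n$. A ball of radius $(1+\eta)h$ about a net point contains no latent point of that manifold with probability at most $n^{-(1+\eta)^d+o(1)}$. Hence $h_{\max}\le(1+2\eta)h$ whp.

Conversely, there are $cn/L$ disjoint balls of radius $(1-\eta)h$ centered on $\mathcal M_1$. Each misses the latent sample of $\mathcal M_1$ with probability $n^{-(1-\eta)^d+o(1)}$. By nonpositive correlation and Chebyshev's inequality, whp one of them does. Thus $h_{\max}/h\to1$ in probability.

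**Reduction to one scale.** At scales $t\asymp\ell_0$, both $g$ and $m$ equal $(\gamma+o(1))L$. The contact assumption and $N(t)\le CN(2t)$ give $b\le(\beta+o(1))L$, with equality when $\liminf t/\Delta>1$. For arbitrary manifolds, the inequality holds with $\theta=1$.

Suppose that these budgets, with $b=(\beta+o(1))L$, always give $\Phi=(1+o(1))\Delta_c$ for some $\Delta_c\asymp\ell_0$. If $\Delta\le(1-\epsilon)\Delta_c$, the choice $t=(1-\epsilon/2)\Delta_c$ gives $\limsup\rho_*<1$. If $\Delta\ge(1+\epsilon)\Delta_c$, monotonicity of $\Phi$ in $b$ handles the scales $t\asymp\ell_0$, and $\Phi\le C\ell_0$ handles all larger scales. Then $\liminf\rho_*>1$. So it suffices to evaluate $\Phi$ at these budgets.

**Proof of Corollary 3.5.** Here $\gamma=0$, and $\Phi=r_ka^{1/d}$ with $k\phi(a)=B$. Thus $\Phi=(1+o(1))h\,\psi(b/L)^{1/d}$. This gives the critical offset. The universal bounds follow from $0\le b\le(1+o(1))L$. The examples with $\theta=0$ and $\theta=1$ show that they are optimal. $\square$

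**Proof of Corollary 3.6.** We have $B=(\beta+2\gamma+o(1))L\asymp L$, so $\Phi\asymp\ell\asymp\ell_0$. Part (a) follows from Lemma A.2(b,c), after setting $H(a)=zL$ and rescaling $u,v$ by $\sqrt L$.

In part (b), $r=O(h)$ is negligible. The case $D\gg L$ is Lemma A.2(c) with $a=1$. For $D\ll L$, Lemma A.2(b) requires us to maximize $u+v+(u-\sqrt{2\gamma})_+$ subject to
$$u^2,v^2\le2(\beta+\gamma),\qquad u^2+v^2\le2\beta+4\gamma .$$
At a maximizer the last constraint is tight, and we may take $u\ge v$. Then $u\ge\sqrt{2\gamma}$, and the objective is $2u+v-\sqrt{2\gamma}$.

On the circle, this is largest at $u=2v$, which is feasible exactly when $\beta\ge3\gamma$. Otherwise the maximum is at $u=\sqrt{2(\beta+\gamma)}$ and $v=\sqrt{2\gamma}$. These two points give the stated values. $\square$

**Proof of Corollary 3.7.** The scale $t=(1-\epsilon/2)\sigma\sqrt{8(\beta+\gamma)L}$ is of order $\ell_0$, hence regular. At this scale $b+m=(\beta+\gamma+o(1))L$. Every site therefore satisfies $s_l\le t\le\sigma\sqrt{8(b+m)}-\epsilon t/4$, and Lemma A.5 applies. Corollary 3.6(b) gives the matching upper bound when $\beta\le3\gamma$. $\square$
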